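# WHAT STRUCTURALLY RANDOM MEASUREMENTS REVEAL WITHOUT THE SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A globally randomized sensing matrix permutes the $n$ samples of a signal and then takes $m$ fixed orthonormal measurements. This paper determines what the measurements tell a receiver who does not know the permutation. We assume that the permutation is used once and that the signal is bounded, with zero mean and variance bounded below. The measurements carry Gaussian noise, which may be polynomially small. For between $n^{\epsilon}$ and $n^{1-\epsilon}$ random rows of a Hadamard matrix, and for every matrix meeting two explicit assumptions, we prove three results. (i) The measurements are asymptotically equivalent, in Le Cam's sense, to finitely many cumulants of the signal's histogram observed in Gaussian noise. (ii) The total variation distance between the measurements of any two signals has an explicit asymptotic formula. (iii) The number of distinguishable signals is determined up to a constant factor. For random Hadamard rows, the cumulant of order $r\ge3$ becomes visible at $m\approx n^{1-1/r}$. The results hold even where the measurement vector is far from Gaussian.

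*Index Terms*— Structurally random matrices, random permutations, secrecy, moment matching, asymptotic equivalence

## 1. INTRODUCTION

The structurally random matrices of Do, Tran and Gan [1, 2] scramble a signal with a random seed, apply a fast transform and keep a subset of the coefficients. In the global randomization model the seed is a permutation, and a decoder that knows it can reconstruct sparse signals. Two observations in [1] suggest that the output otherwise looks like noise: $o(\sqrt n)$ permuted samples are nearly independent, and a single measurement is nearly normal. However, all the measurements share one seed. What do they reveal, taken together, to someone who does not have it?

One line of earlier work treats compressive sampling as encryption. A Gaussian matrix used once reveals only the energy of the signal [3], while a circulant matrix also leaks information on its autocorrelation [4]. For partial unitary matrices with a secret keystream, upper bounds on distinguishability are known [5]. To our knowledge, the information revealed by a permuted fixed transform has not been identified.

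A second line compares high-dimensional laws with simpler ones. For i.i.d. coordinates with a spectral gap, Bubeck and Ganguly [6] show that a generic $m$-dimensional projection is nearly Gaussian for $m$ up to about $\sqrt n$. Han and Niles-Weed [7] bound the divergence between a noisy permuted vector and its i.i.d. counterpart by a constant, which grows as the noise decreases. In fixed dimension and at large noise, signals hidden by a random group element are separated by their first unequal moment tensor [8].

Gaussian approximation cannot settle our question. Beyond $n^{2/3}$ random Hadamard rows, a skewed signal can be told from its negative (Section 4), so its measurements are not close to any centered Gaussian law. We therefore compare non-Gaussian laws with one another directly.

Under the assumptions below, the answer is that the measurements reveal a short list of noisy cumulants and nothing more. From that list one can simulate the entire measurement vector. For $m=n^\beta$ random Hadamard rows, $0<\beta<1$, the number of signals that can be told apart is

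$$n^{\,\beta/2+\frac12\sum_{r\ge3}(1-r(1-\beta))_+ +o(1)}. \tag{1}$$

The term $\beta/2$ accounts for the energy. Skewness enters at $\beta=2/3$, kurtosis at $\beta=3/4$, and so on.

Section 2 proves a moment matching bound in total variation. Section 3 identifies the limiting statistical experiment. Section 4 evaluates the results for dense and block-diagonal Hadamard matrices, and Section 5 lists what remains open.

## 2. MOMENT MATCHING FOR SCRAMBLED SIGNALS

### 2.1. Basic Definitions

Fix $\epsilon\in(0,1/4)$ throughout.

**Definition 2.1.1:** A *source* is a list $\nu=(\nu_1,\dots,\nu_n)$ of probability laws on $[-1,1]$ whose average, the *histogram*, has mean zero and variance at least $\epsilon$. The cumulants of the histogram are denoted by $\kappa_r=\kappa_r(\nu)$. A *signal* is a source in which every $\nu_i$ is a point mass.

Sources form a convex set. Taking $\nu_i$ uniform on $\{\pm x_i\}$ describes a signal that receives random signs as well as a permutation.

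**Definition 2.1.2:** Let $A\in\mathbb R^{m\times n}$ be a known matrix with orthonormal rows and with columns $a_j$. Draw independently $X_i\sim\nu_i$, a uniform permutation $\pi$ and $z\sim N(0,I_m)$. The measurements are

$$y=Av+\sigma z,\qquad v_j=X_{\pi(j)}.$$

Their density is $p=p_\nu$. We write $V=\kappa_2+\sigma^2$ and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

**Definition 2.1.3:** The coherence parameters of $A$ are

$$\delta=\max\Big\{\max_j\|a_j\|^2,\ \frac{\|A\mathbf 1\|^2}{n}\Big\},\qquad \tau_r=\sum_{j,k=1}^n\langle a_j,a_k\rangle^r .$$

We identify a symmetric tensor $T$ of order $l$ with the polynomial $T(w)=\langle T,w^{\otimes l}\rangle$, and write $\|T\|$ for its Hilbert–Schmidt norm. Symmetrization is a contraction, so products of polynomials satisfy $\|TT'\|\le\|T\|\|T'\|$. Put $T_r=\sum_ja_j^{\otimes r}$, so that $\|T_r\|^2=\tau_r$.

**Lemma 2.1.1:**

(a) We have $\tau_2=m\le n\delta$, and $\tau_r\le\delta^{r-e}\tau_e$ whenever $e$ is even and $2\le e\le r$. In particular, $\tau_r\le n\delta^{\max(1,r-1)}$ for all $r\ge1$.

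(b) For $a,b\ge1$, the tensor $T_{a+b}$ has operator norm at most $\delta^{(a+b-2)/2}$ as a map from tensors of order $a$ to tensors of order $b$.

(c) If $f$ is a mixture of translates of the $N(0,\sigma^2I)$ density $\varphi$, and $T$ has order $l$, then $\|T(-\partial)f\|_1\le\sqrt{l!}\,\sigma^{-l}\|T\|$.

*Proof:* The matrix $A^TA$ is a projection of rank $m$ with entries bounded by $\delta$, which gives (a). The map in (b) is $W_bW_a^T$, where $W_a$ has columns $a_j^{\otimes a}$. The matrix $W_a^TW_a$ is the $a$-th entrywise power of $A^TA$, so Schur's inequality bounds its norm by $\delta^{a-1}$. For (c), $T(-\partial)\varphi/\varphi$ is a Hermite polynomial with second moment $l!\,\sigma^{-2l}\|T\|^2$ under $\varphi$. ∎

### 2.2. Problem Formulation and Main Results

Some noise is needed, since otherwise the measurements of a signal have finite support and expose the arithmetic of its values. We require the noise to be only slightly larger than the effect of changing one sample.

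**Assumption 2.2.1:** $n^\epsilon\delta\le\sigma^2\le1$.

Set $R=\lceil1/\epsilon\rceil+2$ and $\eta=\sqrt\delta/\sigma$. The assumption and Lemma 2.1.1(a) give

$$n^{-1}\le\delta\le n^{-\epsilon},\qquad \eta\le n^{-\epsilon/2},\qquad \tau_r\le\delta^2\quad(r>R).\tag{2}$$

**Theorem 2.2.1:** (*Moment matching*) Let Assumption 2.2.1 hold and let $r\ge2$. If the histograms of two sources have the same first $r-1$ moments, then

$$\mathrm{TV}(p_\nu,p_{\nu'})\le C\big(\sqrt{\tau_r}+\sqrt{\tau_{r+1}}+\delta\big),$$

where $C$ depends only on $\epsilon$.

For i.i.d. samples, Lindeberg's method of replacing one sample at a time gives $Cn(\sqrt\delta/\sigma)^r$. With $\delta\approx m/n$ and constant noise, that bound is useful for $m\ll n^{1-2/r}$. For the matrices of Section 4 and $r\ge3$, Theorem 2.2.1 reaches the true threshold $n^{1-1/r}$.

**Proof:**

We express the change in $p$ along a segment of sources as a differential operator applied to $p$, and bound that operator in Hilbert–Schmidt norm. Constants may depend on $\epsilon$ and on the degrees involved. The degrees finally used are bounded in terms of $\epsilon$, and we may assume that $n$ is large.

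Write $M(\xi)=\mathbb Ee^{\langle\xi,v\rangle}$ and $\hat f(w)=\int e^{\langle w,y\rangle}f(y)\,dy$. Applying $T(-\partial)$ to $f$ multiplies $\hat f$ by $T(w)$. We denote the Taylor polynomial of degree $L$ at zero by $[\,\cdot\,]_{\le L}$.

(i) The first step iterates a transposition coupling of the kind used by Bolthausen [9]. It yields an expansion in the spirit of Barbour [10].

A *pinning* $\omega$ is a set of triples $(j,i,x)$ with distinct $j$'s, distinct $i$'s and $x\in[-1,1]$. Under $\omega$, the permutation is uniform subject to $\pi(j)=i$, the listed $X_i$ equal the given values, and the other $X_i$ keep their laws. A subscript $\omega$ refers to this model. Call $f$ *local* if

$$f=\int\partial^\alpha p_\omega\,d\mu(\alpha,\omega),$$

where $|\alpha|,|\omega|\le k$ and the signed measure $\mu$ has total variation at most $n^k$, for a constant $k$.

**Proposition 2.2.1:**

(a) If $|\omega|\le k$, the homogeneous part of degree $l$ of $M_\omega/M$ is bounded by $C_{k,l}$ on $[-1,1]^n$.

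(b) If $f$ is local and $L$ is large enough in terms of $k$ and $\epsilon$, then

$$\big\|f-[\hat f/\hat p]_{\le L}(-\partial)\,p\big\|_1\le C/n .$$

*Proof:* Let $P$ and $P_\omega$ be the laws of $v$, and let $J$ and $I$ be the sets of first and second entries of $\omega$. Draw an unpinned pair $(\pi,X)$. For each $(j,i,x)\in\omega$ in turn, apply the transposition that makes $\pi(j)=i$, and set $X_i=x$. The result has the pinned law.

Let $\omega'$ list the original triples $(j,\pi(j),X_{\pi(j)})$ for $j\in J\cup\pi^{-1}(I)$. Then $|\omega'|\le2k$. The procedure adds to $v$ a vector $h$ determined by $\omega$ and $\omega'$, with $\|h\|_1\le4k$. Given $\omega'$, the original $v$ has law $P_{\omega'}$. Writing $\nabla_h$ for translation by $h$ minus the identity, we obtain

$$P_\omega=P+\mathbb E\,\nabla_hP_{\omega'} .$$

Apply the same identity to $\omega'$ and continue. After $L+1$ steps,

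$$P_\omega=\chi*P+\mathbb E\,\nabla_{h_1}\cdots\nabla_{h_{L+1}}P_{\omega^*}.\tag{3}$$

Here $\omega^*$ is a random pinning, $\|h_t\|_1\le C$, and convolution with $\chi$ is the operator $\sum_{l=0}^L\mathbb E\nabla_{h_1}\cdots\nabla_{h_l}$. Thus $\chi$ has total variation at most $C$ and is supported in $\{\|h\|_1\le C\}$.

The Laplace transform of the last term of (3) vanishes to order $L+1$ at zero. Hence for $l\le L$, the part of degree $l$ of $M_\omega/M$ is $\frac1{l!}\int\langle h,\xi\rangle^l\,d\chi(h)$. This proves (a).

Now map (3) by $A$, convolve with $\varphi$ and apply $\partial^\alpha$. Every shift $Ah$ has length at most $C\sqrt\delta$. Expand the translates in the first term to order $L$. Lemma 2.1.1(c) bounds both the Taylor remainder and the last term of (3), and gives

$$\big\|\partial^\alpha\big(p_\omega-[\hat p_\omega/\hat p]_{\le L}(-\partial)p\big)\big\|_1\le C\sigma^{-|\alpha|}\eta^{L+1}.$$

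Use this with $L-|\alpha|$ in place of $L$ and integrate against $\mu$. The error is at most $Cn^k\sigma^{-k}\eta^{L-k+1}$. Since $\sigma\ge n^{-1/2}$, part (b) follows from (2). ∎

Along a segment of sources $(1-\theta)\nu+\theta\nu'$, a dot denotes $\partial/\partial\theta$. The product rule gives

$$\dot p=\frac1n\sum_{i,j}\int p_{\{(j,i,x)\}}\,d(\nu_i'-\nu_i)(x),\tag{4}$$

and the same formula holds for $\dot M$. In particular, $\dot p$ is local.

(ii) The second step computes the cumulants of $y$. General cumulant bounds for random permutations are known [11], but what we need follows from step (i) by symmetry. Write $K=\log\hat p=\sum_lK_l$, with $K_l$ homogeneous of degree $l$. Since the histogram is centered, $K_1=0$.

**Proposition 2.2.2:** We have $K_2=\frac V2T_2+E_2$ and $K_l=\frac{\kappa_l}{l!}T_l+E_l$ for $l\ge3$, where

$$\|E_l\|\le C\min\{\delta,\delta^{(l-2)/2}\}.$$

Along any segment of sources, $\|\dot E_l\|\le C\delta$.

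*Proof:* Let $\Gamma_l$ be the part of degree $l$ of $\log M$. We have $\partial_jM=\mathbb E[v_jM_\omega]$ with $\omega=\{(j,\pi(j),v_j)\}$. Proposition 2.2.1(a) and Euler's identity give $|\Gamma_l|\le Cn$ on $[-1,1]^n$. By (4), also $|\dot\Gamma_l|\le Cn$ there.

The polynomial $\Gamma_l$ is symmetric. In terms of the power sums $t_r=\sum_j\xi_j^r$, write

$$\Gamma_l=\sum_\lambda c_\lambda\,n^{1-\ell}\,t_{\lambda_1}\cdots t_{\lambda_\ell},$$

summing over partitions $\lambda=(\lambda_1,\dots,\lambda_\ell)$ of $l$. Restrict to vectors that are constant on $l$ disjoint groups of size $\lfloor n/l\rfloor$ and zero elsewhere. Then $\Gamma_l/n$ becomes a bounded combination of products of power sums in $l$ variables, with coefficients $c_\lambda(\lfloor n/l\rfloor/n)^\ell$. These products are linearly independent, so $|c_\lambda|\le C$. Likewise $|\dot c_\lambda|\le C$.

The law of $v_1$ is the histogram, so $\Gamma_l(e_1)=\kappa_l/l!$. Substituting $\xi=A^Tw$ gives

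$$E_l=\sum_{\lambda:\,\ell\ge2}c_\lambda\,n^{1-\ell}\,(T_{\lambda_1}\cdots T_{\lambda_\ell}-T_l).$$

By Lemma 2.1.1(a), $n^{1-\ell}\|T_{\lambda_1}\cdots T_{\lambda_\ell}\|$ is at most $n^{1-\ell/2}\delta^{\ell/2}\le\delta$. It is also at most $\delta^{(l-2)/2}(n\delta)^{1-\ell/2}\le\delta^{(l-2)/2}$. Finally, $\|T_l\|/n\le\delta^{l/2}$. ∎

(iii) The third step removes the factor $\sigma^{-l}$ from Lemma 2.1.1(c). For $T$ of order $l\ge1$, define the Appell polynomial [12]

$$Q_T(y)=T(\partial_w)\,e^{\langle w,y\rangle-K(w)}\big|_{w=0}.$$

**Proposition 2.2.3:** We have

$$\|Q_T\|_{L^2(p)}\le C\|T\|,\qquad\|T(-\partial)p\|_1\le C\|T\|,$$

$$\|V^lT(-\partial)p-Q_Tp\|_1\le C\sqrt\delta\,\|T\| .$$

*Proof:* Let $\|T\|=1$. By the definition of $Q_T$,

$$\frac{\widehat{Q_Tp}(w')}{\hat p(w')}=T(\partial_w)\,e^{K(w+w')-K(w)-K(w')}\big|_{w=0}=:\sum_{k\ge1}T^{(k)}(w'),\tag{5}$$

with $T^{(k)}$ homogeneous of degree $k$.

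The exponent is a sum of bilinear forms in $(w^{\otimes a},w'^{\otimes b})$ with $a,b\ge1$. By Proposition 2.2.2 and Lemma 2.1.1(b), the form of bidegree $(a,b)$ has operator norm at most $C\delta^{(a+b-2)/2}$. The form of bidegree $(1,1)$ is $VI+O(\delta)$. A term of bidegree $(l,k)$ in the exponential is a tensor product of $c\le\min(l,k)$ such forms, so its norm is at most $C\delta^{(l+k-2c)/2}$. Therefore

$$\|T^{(l)}-V^lT\|\le C\delta,\qquad\|T^{(k)}\|\le C\delta^{|k-l|/2}.$$

Applying $T(\partial_{w'})$ to (5) at zero gives $\mathbb EQ_T^2=l!\langle T,T^{(l)}\rangle\le C$.

Next, $Q_Tp=\mathbb E[Q_T(y)\varphi(y-Av)]$ is local. To see this, expand $Q_T$ in monomials of $v$ and of $y-Av$. There are $n^{O(1)}$ terms, with coefficients of size $n^{O(1)}$. A monomial in $y-Av$ times $\varphi(y-Av)$ is a combination of derivatives of $\varphi(y-Av)$ with bounded coefficients. A monomial in $v$ is determined by a pinning of size at most $l$.

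Let $N_l=\sup_{\|T\|=1}\|T(-\partial)p\|_1$. Proposition 2.2.1(b) gives, for some $L=L(l,\epsilon)$,

$$\|V^lT(-\partial)p-Q_Tp\|_1\le\frac Cn+C\delta N_l+C\sum_{1\le k\le L,\ k\ne l}\delta^{|k-l|/2}N_k.\tag{6}$$

We claim that $N_l\le C_{l,t}(1+\eta^t\sigma^{-l})$ for all $l\ge1$ and all integers $t\ge0$. For $t=0$ this is Lemma 2.1.1(c). To pass from $t$ to $t+1$, insert the claim into (6). Then use $V\ge\epsilon$, $\|Q_Tp\|_1\le C$, $\delta\le\eta$ and

$$\delta^{|k-l|/2}\sigma^{-k}\le\eta\,\sigma^{-l}\qquad(k\ne l).$$

Taking $t\ge l/\epsilon$ yields $N_l\le C$. With this bound, (6) gives the last assertion. ∎

(iv) Apply Proposition 2.2.1(b) to $\dot p$, whose transform is $\dot K\hat p$. Propositions 2.2.2 and 2.2.3, together with (2) and $|\dot\kappa_l|\le C$, give

$$\Big\|\dot p-\sum_{l=2}^R\frac{\dot\kappa_l}{l!}\,T_l(-\partial)p\Big\|_1\le C\delta.\tag{7}$$

In particular,

$$\|\dot p\|_1\le C\sum_{l=2}^R|\dot\kappa_l|\sqrt{\tau_l}+C\delta.\tag{8}$$

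If the endpoints share $r-1$ moments, then $\dot\kappa_l=0$ for $l<r$. For $l\ge r$, Lemma 2.1.1(a) gives $\tau_l\le\max(\tau_r,\tau_{r+1})$. Integrating (8) over the segment proves Theorem 2.2.1. ∎

## 3. INFERENCE WITHOUT THE SEED

We now consider sequences of matrices and noise levels, with $\epsilon$ fixed.

**Assumption 3.1:** The number of rows $m$ tends to infinity, and $\tau_{r+1}\le1+\tau_r$ for every odd $r\ge3$.

For even $r$ the inequality is automatic. Section 4 verifies it for random Hadamard rows.

Let $G_\nu$ be the law of the vector of *noisy cumulants*

$$Z_r=\sqrt{\tau_r}\,\kappa_r+\sqrt{r!\,V^r}\,g_r,\qquad r=2,\dots,R,$$

where the $g_r$ are independent standard normal variables.

**Theorem 3.1:** (*Asymptotic equivalence*) Under Assumptions 2.2.1 and 3.1, there are Markov kernels $\mathcal K$ and $\mathcal K'$, not depending on the source, such that

$$\sup_\nu\mathrm{TV}(\mathcal Kp_\nu,G_\nu)\to0,\qquad\sup_\nu\mathrm{TV}(\mathcal K'G_\nu,p_\nu)\to0 .$$

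In other words, the Le Cam distance between the two experiments tends to zero. For every prior and every uniformly bounded loss, the optimal risks from $y$ and from $Z$ differ by $o(1)$.

**Theorem 3.2:** (*Distinguishability*) Under the same assumptions, the following hold.

(a) Uniformly over pairs of sources,

$$\mathrm{TV}(p_\nu,p_{\nu'})=\operatorname{erf}\sqrt{\Lambda/8}+o(1),\qquad\Lambda=\sum_{r=2}^R\frac{\tau_r\,(\kappa_r(\nu)-\kappa_r(\nu'))^2}{r!\,V(\nu)^r}.$$

(b) Let $N$ be the largest size of a set of signals for which one decoder, given $y$, identifies each member with probability at least $2/3$. For large $n$, with constants depending only on $\epsilon$,

$$N\asymp\prod_{r=2}^R\sqrt{1+\tau_r}.$$

**Proof:**

We use the coordinates $u_r(\nu)=\kappa_r\sqrt{1+\tau_r}$ for $2\le r\le R$, and abbreviate $Q_r=Q_{T_r}$. The plan is to locate $u(\nu)$ up to a bounded error, prove equivalence on bounded regions, and join the regions. This localization scheme, including the discretized preliminary estimator, goes back to Le Cam [13].

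(i) *Cumulants are nearly affine.* Let $\nu^{(0)},\dots,\nu^{(k)}$ satisfy $\|u(\nu^{(i)})-u(\nu^{(0)})\|_\infty\le B$. Take $b_i\ge0$ with $\sum_i b_i\le1$, and consider the segment

$$\theta\mapsto\nu^{(0)}+\theta\sum_ib_i(\nu^{(i)}-\nu^{(0)}),\qquad0\le\theta\le1.\tag{9}$$

Put $\Delta_r^i=\kappa_r(\nu^{(i)})-\kappa_r(\nu^{(0)})$ and $\Delta_r=\sum_ib_i\Delta_r^i$.

For a centered law, $\kappa_r$ is the $r$-th moment plus a polynomial in the moments of orders $2,\dots,r-2$. Moments are affine along (9), and each is a polynomial in the cumulants of the same or lower order. Hence

$$|\dot\kappa_r-\Delta_r|\le C\max_{i,\ 2\le a\le r-2}|\Delta_a^i|,$$

where an empty maximum is zero. For $2\le a\le r-2$, Lemma 2.1.1(a) and Assumption 3.1 give $\tau_r\le\delta(1+\tau_a)$. Therefore

$$|\dot\kappa_r-\Delta_r|\sqrt{\tau_r}\le CB\sqrt\delta.\tag{10}$$

In particular, $u$ stays within $C(1+B)$ of $u(\nu^{(0)})$ along (9). Taking $k=1$, $b_1=1$ and using (8), we get

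$$\mathrm{TV}(p_\nu,p_{\nu'})\le C\|u(\nu)-u(\nu')\|_\infty+C\delta.\tag{11}$$

The same bound holds for the Gaussian laws $G_\nu$.

(ii) *Changing the source shifts $Q_r$ by nearly a constant.*

**Proposition 3.1:** Suppose $|u_a(\nu)-u_a(\nu')|\le B$ for $2\le a<r$, and let primes refer to $\nu'$. Then

$$\|Q_r'-Q_r-(\kappa_r-\kappa_r')\tau_r\|_{L^2(p_\nu)}\le C_B\sqrt{\delta(1+\tau_r)}.$$

*Proof:* Write $e^{K-K'}=1+\sum_{a\ge2}D_a$, with $D_a$ homogeneous of degree $a$. By Proposition 2.2.2, both $\|K_a-K_a'\|$ and $\|D_a\|$ are at most $C_B$ for $a<r$. Leibniz's rule gives

$$Q_r'=Q_r+\sum_{a=2}^{r-1}\frac{r!}{(r-a)!}\,Q_{T_r\cdot D_a}+r!\,\langle T_r,D_r\rangle,$$

where $T_r\cdot D_a$ is the contraction, a tensor of order $r-a$. By Lemma 2.1.1(b) and Proposition 2.2.3, each term of the sum has $L^2(p_\nu)$ norm at most $C_B\sqrt\delta$.

The tensor $D_r$ equals $K_r-K_r'$ plus products of at least two terms of lower degree. By Lemma 2.1.1(b), the products contribute at most $C_B\sqrt\delta$. Finally,

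$$r!\langle T_r,K_r-K_r'\rangle=(\kappa_r-\kappa_r')\tau_r+O(\delta\sqrt{\tau_r}).\qquad∎$$

(iii) *The cumulants can be estimated.*

**Proposition 3.2:** In each experiment there is an estimator $\hat u$ whose error $\hat u-u(\nu)$ is bounded in probability, uniformly in $\nu$ and $n$.

*Proof:* In the Gaussian experiment, take $\hat u=Z$. For $y$, construct the coordinates in increasing order of $r$. If $\tau_r\le1$, then $u_r$ is bounded and we take $\hat u_r=0$.

Otherwise, fix one representative source for every unit lattice cube met by the vectors $(u_2,\dots,u_{r-1})$. For $r=2$, fix a single source. Let $\nu'$ be the representative nearest to $(\hat u_2,\dots,\hat u_{r-1})$, and set

$$\hat u_r=\sqrt{1+\tau_r}\,\big(\kappa_r'+Q_r'(y)/\tau_r\big).$$

By induction, for large $B$ and with probability close to one, $\nu'$ lies within $B$ of $\nu$ in these coordinates. There are at most $C_B$ such representatives. Apply Proposition 3.1 to each, together with $\|Q_r\|_{L^2(p_\nu)}\le C\sqrt{\tau_r}$. Chebyshev's inequality and a union bound complete the induction. ∎

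(iv) *The experiments agree on bounded regions.* We use the following classical fact [13]. Consider experiments with a fixed finite parameter set $\{0,\dots,k\}$. Suppose that, under parameter $0$, their likelihood ratio vectors converge in law to that of an experiment with mutually absolutely continuous laws. Then they converge to that experiment in Le Cam distance.

**Proposition 3.3:** Fix $B$. Restrict both experiments to the sources for which $u(\nu)$ lies in a cube of side $B$. The Le Cam distance between the restrictions tends to zero, uniformly over cubes.

*Proof:* Divide the cube into subcubes of side at most $\gamma$, and keep one source from each occupied subcube. By (11), this changes the distance by at most $C\gamma+o(1)$. It therefore suffices to treat sequences $\nu^{(0)},\dots,\nu^{(k)}$ as in step (i), with $k$ fixed. We may pass to subsequences.

Let $V_0$ and $Q_r^0$ refer to $\nu^{(0)}$, and define

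$$S_i=\sum_{r=2}^R\frac{\Delta_r^i\,Q_r^0}{r!\,V_0^r},\qquad\Sigma_{ii'}=\sum_{r=2}^R\frac{\Delta_r^i\Delta_r^{i'}\tau_r}{r!\,V_0^r}.$$

Fix $b$ as in step (i). Put $S=\sum_ib_iS_i$ and $\Lambda_b=b^T\Sigma b$, and let $p_\theta$, $V_\theta$ and $Q_r^\theta$ refer to (9).

Since $\tau_2=m\to\infty$, we have $V_\theta=V_0+o(1)$. Thus (7), (10) and Proposition 2.2.3 give, in $L^1$,

$$\dot p_\theta=\sum_{r=2}^R\frac{\Delta_r\,Q_r^\theta}{r!\,V_0^r}\,p_\theta+o(1).$$

By Proposition 3.1 and (10),

$$Q_r^\theta=Q_r^0-\theta\Delta_r\tau_r+o(\sqrt{1+\tau_r})\quad\text{in }L^2(p_\theta).$$

Since $|\Delta_r|\sqrt{1+\tau_r}\le B$, it follows that $S$ is bounded in $L^2(p_\theta)$ and that

$$\|\dot p_\theta-(S-\theta\Lambda_b)p_\theta\|_1\to0,$$

both uniformly in $\theta$. Multiply by $e^{-\theta S+\theta^2\Lambda_b/2}$ and integrate in $\theta$. For every fixed $H$ we obtain

$$\int_{|S|\le H}\big|p_1-e^{S-\Lambda_b/2}p_0\big|\to0.\tag{12}$$

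Pass to a subsequence along which $\Sigma\to\Sigma^\infty$ and $(S_1,\dots,S_k)$ converges in law under $p_0$ to a vector $S^\infty$. The set $\{|S|>H\}$ has mass $O(H^{-2})$ under both $p_0$ and $p_1$. Letting $n\to\infty$ and then $H\to\infty$ in (12) gives

$$\mathbb E\,e^{\langle b,S^\infty\rangle}=e^{b^T\Sigma^\infty b/2}.$$

This holds for all $b$ in a simplex with nonempty interior, so $S^\infty\sim N(0,\Sigma^\infty)$.

Taking $b=e_i$ in (12) shows that the likelihood ratios converge jointly to $\exp(S_i^\infty-\Sigma_{ii}^\infty/2)$. These are the likelihood ratios of a Gaussian shift experiment. The laws $G_{\nu^{(i)}}$ have the same limit, because their variances are $r!V_0^r+o(1)$. ∎

*For Theorem 3.1:* Let $B$ be an integer. Partition $\mathbb R^{R-1}$ into cubes of side $B$, shifted by $(t,\dots,t)$ with $t$ uniform in $\{1,\dots,B\}$. Given an observation from either experiment, compute $\hat u$. Apply to the observation the kernel that Proposition 3.3 provides for the cube containing $\hat u$, or any kernel if that cube is unoccupied.

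The chosen cube differs from the cube containing $u(\nu)$ with probability at most

$$\mathbb P(\|\hat u-u(\nu)\|_\infty>H)+R(2H+1)/B.$$

Outside this event, the output agrees with that of the kernel for the true cube, whose error is $o(1)$. Let $n\to\infty$, then $B\to\infty$, then $H\to\infty$. ∎

*For Theorem 3.2(a):* Theorem 3.1 gives $\mathrm{TV}(p_\nu,p_{\nu'})=\mathrm{TV}(G_\nu,G_{\nu'})+o(1)$. If $|V-V'|\le m^{-1/4}$, the two covariances may be made equal at a cost of $o(1)$. The formula is then the distance between two Gaussian laws with a common covariance. If $|V-V'|>m^{-1/4}$, the means of $Z_2$ differ by at least $m^{1/4}$, and both sides tend to one.

*For Theorem 3.2(b):* Two signals that are each identified with probability $2/3$ are at distance at least $1/3$. By (11), a cube of small constant side contains the vector $u$ of at most one of them. Since $|u_r|\le C\sqrt{1+\tau_r}$, the upper bound follows.

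For the lower bound, perturb the uniform density on $[-1,1]$ by small multiples of the Legendre polynomials of degrees $2,\dots,R$. The resulting laws are centered, and their vectors $(\kappa_2,\dots,\kappa_R)$ cover a fixed box with $\kappa_2$ near $1/3$.

Given such a law, let $x_i$ be its mean on the $i$-th of $n$ consecutive intervals of equal mass. This defines a signal whose cumulants are within $O(1/n)$ of those of the law. The error in $u$ is $o(1)$, since $\tau_r\le n$. Hence, for any fixed $H$, there are at least $c_H\prod_r\sqrt{1+\tau_r}$ signals whose vectors $u$ are $3H$-separated. For large $H$, Proposition 3.2 identifies each of them with probability at least $2/3$. ∎

## 4. RESULTS FOR HADAMARD MATRICES

Let $F$ be block diagonal with orthonormal Hadamard blocks of size $s$, as in [1]. Form $A$ by keeping each row of $F$ independently with probability $\rho$. The set $\Omega$ of kept rows is known to the receiver.

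**Theorem 4.1:** Suppose that $\rho\ge n^{\epsilon-1}$ and $n^{2\epsilon}\rho\le\sigma^2\le1$. Suppose also that either $s=n$ or $s\rho^3/\log n\to\infty$. With probability tending to one, Assumptions 2.2.1 and 3.1 hold and

$$\tau_r=(1+o(1))\frac{m^r}{n^{r-1}}+o(1),\qquad3\le r\le R.$$

*Proof:* Each estimate below holds with probability tending to one. We have $m\sim\rho n$. By Bernstein's inequality, every entry of $A^TA-\rho I$ has absolute value at most $\zeta=C\sqrt{\rho\log n/s}=o(\rho)$. Since $\mathbb E\|A\mathbf 1\|^2=\rho n$, Markov's inequality gives $\delta\le\rho\log n$. Assumption 2.2.1 follows.

The diagonal terms of $\tau_r$ sum to $(1+o(1))n\rho^r$. The other terms contribute at most $m\zeta^{r-2}$ in absolute value. If $s\rho^3/\log n\to\infty$, then $\zeta=o(\rho^2)$ and this is $o(n\rho^r)$. If $s=n$ and $r\ge4$, it is $O(\rho^2\log n)=o(1)$.

For $s=n$ and $r=3$, write

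$$\tau_3=\sum_{a,b,c\in\Omega}w_{abc},\qquad w_{abc}=\Big(\sum_jF_{aj}F_{bj}F_{cj}\Big)^2 .$$

Parseval's identity gives $\sum_{c=1}^nw_{abc}=1/n$. Triples with a repeated index have total weight at most $3$, so they contribute $O(\rho)$ in mean. The remaining triples contribute mean $\rho^3(n-O(1))$. Pairs of these sharing one index have total product weight $O(n)$, and pairs sharing more have weight $O(1)$. Their variance is therefore $O(n\rho^5+\rho^3)$, and Chebyshev's inequality gives the estimate.

Assumption 3.1 follows from these values of $\tau_r$ and from (2). ∎

Under the hypotheses of Theorem 4.1, we obtain four consequences.

(i) *Cumulants become visible one at a time.* Take two signals whose cumulants agree below order $r\ge3$ and differ by a fixed amount at order $r$. By Theorem 3.2(a), the distance between their measurements tends to zero if $m\ll n^{1-1/r}$ and to one if $m\gg n^{1-1/r}$. Theorem 3.2(b) gives (1).

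(ii) *A few gray levels imitate any signal.* For $q\ge2$, Gauss quadrature provides a law on at most $q$ points of $[-1,1]$ that matches $2q-1$ moments of a given histogram. By Theorem 2.2.1, for $m\ll n^{1-1/(2q)}$ every signal is indistinguishable from i.i.d. noise taking at most $q$ values. Two values suffice for $m\ll n^{3/4}$.

(iii) *Blocks need not increase the leakage.* Once $s\gg(n/m)^3\log n$, the block-diagonal transform has the same thresholds as the dense one, and the same order of $N$.

(iv) *No other matrix meeting our assumptions hides an even cumulant longer.* For even $r$, every $A$ satisfies $\tau_r\ge\sum_j\|a_j\|^{2r}\ge m^r/n^{r-1}$.

## 5. CONCLUSIONS AND FUTURE WORKS

A secret permutation removes everything about a signal except its histogram. Under Assumptions 2.2.1 and 3.1, noisy compressive sampling then reduces the histogram to finitely many cumulants. The sum of the $r$-th powers of the inner products between columns sets the precision of the $r$-th cumulant.

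Several cases remain open. Our constants depend on $\epsilon$, so the results do not cover $m$ proportional to $n$. We do not know whether Theorem 3.1 needs the condition on odd orders in Assumption 3.1, although Theorem 2.2.1 does not. We have also not treated seed reuse, or random signs without a permutation, where the positions of large samples affect the covariance of the measurements.
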